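# A Square-Root Law for Online Scheduling of Small Storage Requests with Charge/Discharge Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community energy storage (CES) system can serve far more users than its power rating suggests, because one user's charging cancels another's discharging. We determine how much of this gain a manager can secure when small requests arrive in adversarial order and must be answered at once. Consider $T$ time slots, a battery with equal charging and discharging limits that takes $\tau\le T$ slots to fill, and values per kWh in a known range of ratio $\theta$. We give a deterministic posted-price algorithm that never violates a limit. It is $O(\sqrt\tau\log(2T\theta))$-competitive against a clairvoyant manager who must also respect the limits after every request, whereas ignoring cancellation can lose a factor $\Omega(\tau)$. More generally, we attach an explicit index $I(\nu)$ to every concave bound $\nu$ on the oscillation of the clairvoyant's loads, and we attain the ratio $O(I(\nu)\log(2T\theta))$. No randomized algorithm improves on these ratios by more than an absolute constant, provided that $T\ge100\tau^2$, $\theta\le T$, and users may book several cycles in advance. The results extend the classical logarithmic bounds for online packing to demands of both signs. They also show that a previously stated logarithmic guarantee for CES scheduling cannot hold.

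## I. Introduction

A battery shared by a neighborhood is more useful than the same capacity divided among its households. One reason is that users need the battery at different times. Another is that their demands have signs. If one user charges while another discharges, only the difference passes through the battery, so the total power sold in a time slot can be many times the power rating.

This second gain is hard to collect in real time. A manager who grants a charging request does not know whether a matching discharging request will come. Tucker and Alizadeh [1] formulated this online problem and proposed dynamic prices that reward cancellation. The theory behind such prices was developed for packing problems, where loads and prices only rise. With cancellation, both can move up and down many times.

This leaves a basic question: against which uses of cancellation can an online manager compete, and at what ratio? For small requests, we answer it with a single formula.

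### A. Main Contributions

We describe an offline allocation by how much each of its loads oscillates as the requests are accepted one by one. Let $\nu(m)$ bound the total size of any $m$ disjoint swings of a load, in units of capacity, and put

$$I(\nu)=\sum_{j\ge0}2^{-j}\,\nu(4^j).$$

Our contributions are as follows.

- *Posted Prices for Signed Demands:* For small requests with values in a known range, we give an algorithm that is $O(I(\nu)\log(2T\theta))$-competitive against all allocations obeying $\nu$ (Theorem 1). It upholds every constraint after every request and never runs a deficit. It applies to any set of resources with signed demands.

- *A Matching Lower Bound:* For every concave $\nu$ that the battery's energy capacity permits, this ratio is optimal up to an absolute constant, even among randomized algorithms (Theorem 2). This holds when $T\ge100\tau^2$, $\theta\le T$, and advance bookings of several cycles are allowed.

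- *A Square-Root Law:* In that regime, the optimal ratio is $\Theta(\sqrt\tau\log T)$ against a clairvoyant manager who must stay feasible after every request. It is $\Theta(\tau\log T)$ against one who need only be feasible at the end.

- *A Threshold at Exponent One Half:* In the same regime, take $\nu(m)=\min\{m^\gamma,\tau\}$. For fixed $\gamma<1/2$ the optimal ratio is $\Theta(\log T)$, as in packing, although the benchmark may sell $\tau$ times the power rating. For $\gamma>1/2$ the ratio grows polynomially in $\tau$.

Section I-B reviews earlier work. Section II gives the model and the benchmarks. Section III presents the algorithm and the two theorems, and Section IV applies them to a CES. The full proofs are in the Appendix.

### B. Related Works

For nonnegative demands, exponentially increasing prices give optimal logarithmic ratios. This goes back to Awerbuch, Azar and Plotkin [2]; see also [3], [4]. Our doubling of price levels, and the doubling in our lower bound, come from this tradition. Chiefari, Stradi and Marchesi [5] allow actions that replenish budgets. Their adversarial guarantee depends on per-round budget and replenishment margins and has an additive error. Azar, Buchbinder, Levin and Vardi [6] obtain a logarithmic ratio for buying and selling bundles. They assume free disposal and compare with an optimum that pays inflated supplier prices.

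Several of our tools are borrowed. The measure of oscillation is Chanturiya's modulus of variation [7]. Lemma 3 is a truncated form of Young's estimate for Stieltjes sums [8]; see [9] for related refinements. Our prices are weighted sums of stop operators, as in the Prandtl–Ishlinskii model of hysteresis [10], and the market makers of [11] use a related sliding window. Trading on the oscillations of a price at all dyadic scales, as our offline allocation does in the lower bound, appears in [12].

Two papers are closest to ours. Bienkowski et al. [13] study one knapsack of capacity $B$ with signed items of unit profit. They prove a tight $\Theta(\log B)$ ratio against a benchmark that is feasible at all times. Theorem 2 shows that, with just two signed resources, the ratio against such a benchmark is unbounded unless its total turnover is bounded. Tucker and Alizadeh [1] introduced our model and stated a ratio logarithmic in the spread of valuations. Sections II-F and IV-B explain why that statement cannot hold. We know of no earlier tight adversarial bound for several two-sided resources with signed demands.

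## II. System Model

### A. CES Manager's Objective

We follow the model of [1]. There are slots $t=1,\dots,T$ of unit length. Requests $n=1,\dots,N$ arrive one at a time, and $N$ is unknown. Request $n$ lists a finite set $\mathcal S_n$ of schedules, which may lie in the future. The manager must irrevocably grant one of them or deny the request.

An *allocation* is a choice of $x_{ns}\in\{0,1\}$ with $\sum_s x_{ns}\le1$ for every $n$. Its welfare is $W(x)=\sum_{n,s}v_{ns}x_{ns}$, where $v_{ns}$ is the value of schedule $s$.

### B. Charging and Discharging Schedules

A schedule has a power profile $i_{nsc}(t)$, positive for charging and negative for discharging, and a profile $i_{nse}(t)$ of reserved energy capacity. Its *throughput* is $Q_{ns}=\sum_t|i_{nsc}(t)|$. We assume

$$|i_{nsc}(t)|\le i_{nse}(t)\le Q_{ns}.\tag{1}$$

Thus capacity is reserved in the slots where energy enters or leaves, as in [1], and no user reserves more than her throughput. We also assume that the manager knows $\underline v>0$ and $\theta\ge1$ such that

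$$\underline v\,Q_{ns}\le v_{ns}\le\theta\,\underline v\,Q_{ns}.\tag{2}$$

For users who store free solar energy to avoid grid purchases, $\theta$ is the ratio of the highest tariff to the lowest.

### C. CES Constraints

In each slot, the total reserved energy is at most $\hat E$ and the net power lies in $[-\hat P,\hat P]$. We write $\tau=\hat E/\hat P$ and assume $1\le\tau\le T$. A five-hour battery scheduled by the minute has $\tau=300$.

Treat energy and power in each slot as separate resources $r=1,\dots,D$, where $D=2T$. Dividing by $\hat E$ or $\hat P$ turns each schedule into a demand vector $a_{ns}\in\mathbb R^D$. The *load path* of an allocation on resource $r$ is

$$Y_r(n)=\sum_{n'\le n}\sum_s a_{n'sr}\,x_{n's},\qquad n=0,\dots,N.$$

This path is indexed by requests and not by slots. The allocation is feasible after request $n$ if

$$|Y_r(n)|\le1\quad\text{for all } r.\tag{3}$$

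By (1) and (2),

$$L\|a_{ns}\|_1\le v_{ns}\le U\|a_{ns}\|_1,\tag{4}$$

where $L=\underline v\hat P/(1+T/\tau)$ and $U=\theta\underline v\hat P$.

We call the problem with arbitrary demand vectors in $\mathbb R^D$, constraints (3), and known bounds (4) *signed packing*. CES scheduling is a special case.

### D. Charging and Discharging Cancellation

The *modulus of variation* of a finite real sequence $f$ is

$$V_f(m)=\max\sum_{l=1}^m|f(n_l')-f(n_l)|,$$

where the maximum is over $n_1\le n_1'\le n_2\le\dots\le n_m'$. So $V_f(1)$ is the range of $f$, and $V_f(\infty)$ is its total variation. We will use the evident bounds $V_{f+g}\le V_f+V_g$ and $V_f(m+m')\le V_f(m)+V_f(m')$.

**Definition 1.** An *envelope* is a concave nondecreasing function $\nu$ on $\{0,1,2,\dots\}$ that has $\nu(0)=0$ and $\nu(1)\ge1$ and is eventually constant. Its final value $\kappa$ is its *turnover*. Its *cancellation index* is

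$$I=I(\nu)=\sum_{j\ge0}2^{-j}\nu(4^j).$$

An allocation *obeys* a bound $\nu$ if $V_{Y_r}(m)\le\nu(m)$ for all $r$ and $m$.

Since $2\le I\le2\kappa$, we can fix an integer $J\ge0$ with

$$2\kappa\le2^JI\le4\kappa.\tag{5}$$

In a feasible CES allocation, the energy paths are monotone and bounded by $1$, so they lie under every envelope. By (1), the power paths have total variation at most $\tau$. For a CES we therefore consider only envelopes with $\kappa\le\tau$.

### E. Offline and Online Problem

An online manager must satisfy (3) after every request, because any request may be the last. We compare her welfare $\mathrm{ALG}$ with three offline benchmarks:

- $\mathrm{OPT}_{\rm final}$ is the best welfare of an allocation that is feasible after request $N$. This is the benchmark of [1].
- $\mathrm{OPT}_{\rm firm}$ is the best welfare of an allocation that is feasible after every request. This clairvoyant manager follows the same rules as the online one.
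- $\mathrm{OPT}_\nu$ is the best welfare of an allocation that obeys $\nu$ and is feasible after request $N$.

An algorithm is $\alpha$-competitive against a benchmark if the benchmark is at most $\alpha\,\mathbb E[\mathrm{ALG}]$ on every request sequence.

### F. Insight on Scheduling Decisions

Suppose request $n$ is quoted a bill $\pi_{nr}(a)$ for an amount $a$ of resource $r$, with $\pi_{nr}(0)=0$. Suppose also that every schedule is on offer. The user's surplus is then

$$u_n=\max\Big\{0,\ \max_s\Big(v_{ns}-\sum_r\pi_{nr}(a_{nsr})\Big)\Big\}.$$

Hence any allocation $x$ with load paths $Y_r$ satisfies

$$W(x)\le\sum_nu_n+\sum_r\sum_n\pi_{nr}\big(Y_r(n)-Y_r(n-1)\big).\tag{6}$$

The algorithm's welfare is total surplus plus revenue. It therefore suffices to bound the bill of $x$ in terms of the algorithm's revenue.

In packing, prices only rise, so this bill is at most capacity times the final price. The proof in [1] takes the same step when it applies weak duality to the final prices. With signed demands the step fails: the final prices need not be dual feasible, because a rejected schedule can later become cheap. The bill is instead a Stieltjes sum, which is large when the price and $Y_r$ oscillate together. We therefore design prices whose oscillations earn revenue at every scale where the benchmark can oscillate.

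## III. Online CES Scheduling Algorithm

### A. Online Scheduling via Prices with Hysteresis

Fix an envelope $\nu$ and an integer $\ell\ge1$ with $2^\ell\ge D\kappa U/L$. Define

$$h=\frac1{2\ell},\qquad w_k=\frac{2^kL}{8},\qquad \rho_j=2^{-j}h,\qquad \mu_j=\frac{2^{-j}\nu(4^j)}{I}$$

for $0\le k<\ell$ and $0\le j<J$. Note that $\sum_j\mu_j\le1$.

Each resource is priced separately and passes through levels $k=0,\dots,\ell-1$. Within a level it keeps a revenue counter $R$ and registers $z,z_0,\dots,z_{J-1}$, all starting at zero. Its bill for a signed amount $a$ is

$$\pi(a)=p\,a+\phi_k|a|,\qquad p=\frac{w_k}{h}\Big(z+\sum_{j<J}\mu_jz_j\Big),\qquad\phi_k=\frac L4+2^{1-J}w_k.\tag{7}$$

When an amount $a$ is sold, the resource updates

$$R\leftarrow R+\pi(a),\qquad z\leftarrow z+a,\qquad z_j\leftarrow[z_j+a]_{\rho_j},\tag{8}$$

where $[\,\cdot\,]_\rho$ is projection onto $[-\rho,\rho]$.

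The register $z$ is the net load sold in the level, and it makes cancelling requests cheaper. The clipped register $z_j$ gives the price a memory. Every load cycle much wider than $\rho_j$ leaves revenue behind, even when the load returns to its starting point.

**Algorithm 1: HysteresisPricing**

1. Start every resource at level $0$.
2. When request $n$ arrives, discard every schedule with a nonzero demand for a closed resource. Price each remaining schedule by summing (7) over the resources.
3. If some schedule has positive surplus, grant one of largest surplus and charge its price. Otherwise deny the request.
4. Apply (8) to each resource used by the granted schedule.
5. If a resource in level $k$ now has $R\ge w_kh/2$, its level is *complete*. If $k=\ell-1$, close the resource. Otherwise move it to level $k+1$ and reset its counter and registers.
6. Return to step 2.

Prices do not depend on the current user's report. A user with a single request therefore gains nothing by misreporting values.

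### B. Performance Guarantees

**Theorem 1.** *Consider signed packing with $|a_{nsr}|\le I/(8\kappa\ell)$ for all $n,s,r$. After every request, Algorithm 1 satisfies (3) and has nonnegative cumulative revenue. For every $\lambda\ge1$ and every allocation $x$ that obeys $\lambda\nu$,*

$$W(x)\le736\,\lambda\,\ell\,I(\nu)\cdot\mathrm{ALG}.$$

*Proof.* The full proof is in the Appendix. Lemma 1 bounds the revenue from below, and Lemmas 2–4 use it to bound the bill in (6). ∎

**Theorem 2.** *Let $\nu$ be an envelope and let $\delta>0$. The following bounds hold for every randomized online algorithm, even when all normalized demands have absolute value at most $\delta$.*

*(a) For signed packing with $D\ge2$ and $L=U$, the competitive ratio against $\mathrm{OPT}_\nu$ is at least $2^{-15}I(\nu)\log_2(2D)$.*

*(b) For a CES with $\kappa\le\tau$, $T\ge10\kappa$ and $\theta=1$, it is at least $2^{-15}I(\nu)\log_2\big(T/(5\kappa)\big)$. The requests used are submitted before the first slot, and their schedules contain two or more cycles.*

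*Proof.* The full proof is in the Appendix. Every request is valued according to a hidden price vector that evolves as a martingale, which caps the welfare of every online algorithm (Lemma 6). A clairvoyant manager profits from the oscillations of that martingale at all scales (Lemma 7). ∎

In particular, for signed packing with small demands, $D\ge2$, and $\kappa U/L$ bounded by a fixed power of $D$, the optimal ratio is $\Theta(I(\nu)\log D)$. The envelope with $\nu(m)=1$ for all $m\ge1$ gives the classical order for packing.

## IV. Consequences for a CES

For a CES we have $D\kappa U/L\le2T\theta(\tau+T)\le4T^2\theta$. We take $\ell=\lceil\log_2(4T^2\theta)\rceil$ throughout this section.

### A. Intuitive Example

Let $\tau$ be an integer and $1/\varepsilon$ an even integer. Fix a slot $t_0$ with $\tau$ slots on each side. A total of $\tau/\varepsilon$ equally valued requests alternate between two types. The first charges $\varepsilon\hat P$ before $t_0$ and discharges it at $t_0$. The second charges $\varepsilon\hat P$ at $t_0$ and discharges it later. Each type cycles through its $\tau$ side slots.

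All these requests can be granted, and the allocation is feasible throughout. A manager who caps total charging and total discharging separately at $\hat P$ grants only $2/\varepsilon$ of them, and so loses a factor $\tau/2$.

The power path at $t_0$ has $V(m)\le\min\{\varepsilon m,\tau\}$. For small $\varepsilon$, this lies under any given envelope of turnover $\tau$. Ignoring cancellation therefore loses $\Omega(\tau)$ against every such envelope.

### B. The Square-Root Law

**Corollary 1.** *Suppose each schedule uses at most a fraction $1/(4\ell\sqrt\tau)$ of each limit. With $\nu(m)=\min\{m,\tau\}$, Algorithm 1 is $O(\sqrt\tau\log(2T\theta))$-competitive against $\mathrm{OPT}_{\rm firm}$. If $T\ge100\tau^2$ and $\theta\le T$, the optimal ratio for such requests is $\Theta(\sqrt\tau\log T)$.*

*Proof.* Let $4^i\le\tau<4^{i+1}$. Then $I=2^{i+1}-1+2^{-i}\tau$, which lies in $[2\sqrt\tau,3\sqrt\tau]$. An allocation that is feasible throughout has $V_{Y_r}(m)\le\min\{2m,\tau\}$, so Theorem 1 applies with $\lambda=2$.

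Conversely, $\nu(1)=1$ and $Y_r(0)=0$, so every allocation obeying $\nu$ is feasible throughout. Thus $\mathrm{OPT}_\nu\le\mathrm{OPT}_{\rm firm}$. Theorem 2(b) gives the lower bound, since $T/(5\tau)\ge\sqrt T$. ∎

Consider the instance of Theorem 2(b) for this envelope with $T=\lceil10\tau\rceil$. All its values are equal, all its nonzero power and energy amounts agree within a factor $7$, and its schedules occupy $O(\tau)$ slots. The valuation ratios of [1], with power measured in absolute value, are then $O(\tau)$. Theorem 1 of [1] would give a ratio $O(\log\tau)$ against $\mathrm{OPT}_{\rm final}\ge\mathrm{OPT}_{\rm firm}$. For large $\tau$, no algorithm that respects the limits achieves this.

### C. Additional Benchmarks

For $T\ge100\tau^2$, $\theta\le T$, and requests as small as Theorem 1 requires, the two theorems give the optimal ratio $\Theta(I(\nu)\log T)$ for every envelope with $\kappa\le\tau$. Summing the series for $I$ gives the following table. Constants may depend on $\gamma$.

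| Benchmark | $\nu(m)$ for $m\ge1$ | Optimal ratio |
|---|---|---|
| No credit for cancellation | $1$ | $\Theta(\log T)$ |
| $0<\gamma<1/2$ | $\min\{m^\gamma,\tau\}$ | $\Theta(\log T)$ |
| $\gamma=1/2$ | $\min\{\sqrt m,\tau\}$ | $\Theta(\log(2\tau)\log T)$ |
| $1/2<\gamma<1$ | $\min\{m^\gamma,\tau\}$ | $\Theta(\tau^{1-1/(2\gamma)}\log T)$ |
| $\mathrm{OPT}_{\rm firm}$ (Corollary 1) | $\min\{m,\tau\}$ | $\Theta(\sqrt\tau\log T)$ |
| $\mathrm{OPT}_{\rm final}$ | $\tau$ | $\Theta(\tau\log T)$ |

At the cost of one logarithm, the manager need not choose a benchmark in advance.

**Corollary 2.** *Suppose each schedule uses at most a fraction $1/(4\ell\tau)$ of each limit. With $\nu(m)=\min\{\sqrt m,\tau\}$, Algorithm 1 is $O\big(I(\nu')\log(2\tau)\log(2T\theta)\big)$-competitive against $\mathrm{OPT}_{\nu'}$, simultaneously for all envelopes $\nu'$ of turnover at most $\tau$.*

*Proof.* Given $m\ge1$, choose $j$ with $m\le4^j<4m$. The terms of $I(\nu')$ from index $j$ onward sum to at least $2^{1-j}\nu'(m)\ge\nu'(m)/\sqrt m$. Hence $\nu'\le I(\nu')\,\nu$. Apply Theorem 1 with $\lambda=I(\nu')$, noting that $2\le I(\nu)=O(\log(2\tau))$. ∎

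## V. Conclusion

For small requests, the cost of scheduling cancellations online is governed by the index $I(\nu)$. Posted prices with hysteresis attain it, and a martingale construction matches it over long horizons. Against a clairvoyant manager bound by the same rules, the ratio grows as the square root of the battery's duration.

We have not optimized the constants, so the theorems describe orders of growth. We do not determine the optimal ratio for large requests, for schedules restricted to one cycle, or for $\theta$ superpolynomial in $T$.

## Appendix

| Symbol | Meaning |
|---|---|
| $D,\ L,\ U$ | Number of resources; bounds on value per unit of demand |
| $\nu,\ \kappa,\ I,\ J$ | Envelope, turnover, cancellation index, and the depth in (5) |
| $V_f$ | Modulus of variation of $f$ |
| $\ell,\ h$ | Number of levels; $h=1/(2\ell)$ |
| $w_k,\ \phi_k$ | Price scale and fee in level $k$ |
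| $\rho_j,\ \mu_j$ | Radius and weight of register $z_j$ |

### A. The Upper Bound

**Theorem 1 [Repeated].** *If all demands satisfy $|a_{nsr}|\le I/(8\kappa\ell)$, then Algorithm 1 is always feasible and never runs a deficit. Moreover, $W(x)\le736\lambda\ell I\cdot\mathrm{ALG}$ for every $\lambda\ge1$ and every $x$ obeying $\lambda\nu$.*

The proof uses four lemmas. By (5), every demand satisfies

$$|a|\le2^{-J}h.\tag{9}$$

In Lemmas 1 and 2, fix a resource and a level $k$, and write $w=w_k$. Regard $z$, $z_j$ and $p$ as sequences that start at $0$ and have one further term for each request arriving during the level. The last term is taken before any reset. A request that buys none of the resource counts as $a=0$.

Let $G$ be the sum of $|a|$ over the sales so far in the level. Let $O_j$ be the sum of the overflows $\big|z_j+a-[z_j+a]_{\rho_j}\big|$ over the same sales.

**Lemma 1.** *Throughout the level, including its end,*

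$$R\ge\frac{w}{2h}z^2+\frac wh\sum_{j<J}\mu_j\rho_jO_j+\Big(\frac L4+2^{-J}w\Big)G.$$

*Proof of Lemma 1.* Consider one sale $a$. Let primes denote updated registers, and let $o_j$ be the overflow of $z_j$. If $o_j>0$, then $|z_j'|=\rho_j$ and $|z_j+a|=\rho_j+o_j$. In all cases, therefore, $(z_j+a)^2\ge z_j'^2+2\rho_jo_j$. This gives

$$z_ja+\frac{a^2}2\ge\frac{z_j'^2-z_j^2}2+\rho_jo_j,\qquad za+\frac{a^2}2=\frac{z'^2-z^2}2.$$

Add these relations with the weights in (7). Since $1+\sum_j\mu_j\le2$,

$$pa+\frac wha^2\ge\frac wh\Big[\frac{z'^2-z^2}2+\sum_j\mu_j\Big(\frac{z_j'^2-z_j^2}2+\rho_jo_j\Big)\Big].$$

By (9), $(w/h)a^2\le2^{-J}w|a|$. Hence

$$\pi(a)\ge pa+\frac wha^2+\Big(\frac L4+2^{-J}w\Big)|a|.$$

Sum over the sales and drop the nonnegative terms in $z_j^2$. ∎

**Lemma 2.** *For all $m$ and all $j<J$,*

$$V_p(m)\le\frac{2w}h\,(O_j+2\rho_jm).$$

*Moreover, $V_p(\infty)\le2wG/h$.*

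*Proof of Lemma 2.* We first show that $V_{z_i}\le V_z$ for each $i$. Take $n<n'$ with $z_i(n')>z_i(n)$; the opposite case is symmetric. Let $n''$ be the last index in $[n,n']$ with $z_i(n'')\le z_i(n)$.

At each index in $(n'',n']$, the register exceeds $z_i(n)\ge-\rho_i$, so the projection did not raise it. Its increments there are thus at most those of $z$, and

$$z_i(n')-z_i(n)\le z_i(n')-z_i(n'')\le z(n')-z(n'').$$

So every swing of $z_i$ is dominated by a swing of $z$ on a subinterval, which proves the claim.

By (7) it follows that $V_p\le(2w/h)V_z$. Now $V_z(\infty)=G$. Also, $z-z_j$ has total variation $O_j$ and $|z_j|\le\rho_j$, so $V_z(m)\le O_j+2\rho_jm$. ∎

**Lemma 3.** *Let $p(0),\dots,p(M)$ and $Y(0),\dots,Y(M)$ be real sequences with $p(0)=0$ and $V_Y\le\nu$. Put $\eta_j=4^{-j}\nu(4^j)$. For every integer $d\ge0$,*

$$\sum_{n=1}^Mp(n-1)\big(Y(n)-Y(n-1)\big)\le10\sum_{j<d}\eta_jV_p(4^j)+\eta_dV_p(\infty).$$

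*Proof of Lemma 3.* Put $f(n)=Y(M)-Y(n)$ and $\Delta p(n)=p(n)-p(n-1)$. Summation by parts shows that the left side equals $\sum_{n=1}^Mf(n)\Delta p(n)$.

For each $j\ge0$ we construct a sequence $f_j$ that is within $\eta_j$ of $f$ and is constant on each of at most $4^j$ consecutive blocks. Take $f_0=0$, which works because $|f|\le\nu(1)=\eta_0$.

For $j\ge1$, scan $n=1,\dots,M$. Start a new block whenever $f(n)$ differs by more than $\eta_j$ from the first value of $f$ in the current block, and let $f_j$ equal that first value on each block. More than $4^j$ blocks would give $4^j$ nonoverlapping swings of $Y$ with total size above $\nu(4^j)$. This is impossible.

By concavity, $\eta_{j+1}\le\eta_j$. So $f_{j+1}-f_j$ is bounded by $2\eta_j$, and it is constant on each of at most $5\cdot4^j$ blocks. Therefore

$$\sum_n(f_{j+1}-f_j)(n)\,\Delta p(n)\le2\eta_jV_p(5\cdot4^j)\le10\,\eta_jV_p(4^j).$$

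Finally, $\sum_n(f-f_d)(n)\Delta p(n)\le\eta_dV_p(\infty)$. Add this to the preceding bounds for $j<d$. ∎

**Lemma 4.** *Consider a resource that is never closed. Let $\pi_n$ be the bill it quotes to request $n$, and let $R^{\rm tot}$ be its total revenue. If a path $Y$ has increments $a_n^*$ and $V_Y\le\lambda\nu$, then*

$$\sum_n\pi_n(a_n^*)\le\frac L2\sum_n|a_n^*|+368\,\lambda\,\ell I\,R^{\rm tot}.$$

*Proof of Lemma 4.* Let $R_k\ge0$ be the revenue of level $k$. The requests that arrive during one level are consecutive, so Lemma 3 applies to the corresponding piece of $Y/\lambda$. Let $S_k$ be the sum of the terms $p\,a_n^*$ over level $k$.

In level $0$, use Lemma 3 with $d=0$. Since $2w_0=L/4$, Lemmas 2 and 1 give

$$S_0\le\lambda\,\nu(1)\,\frac{LG}{4h}\le\lambda\frac IhR_0.$$

The fee in this level is $\phi_0\le L/2$.

In a level $k\ge1$, use Lemma 3 with $d=J$. We have $\eta_j=\mu_j\rho_jI/h$ and $4^j\rho_j^2=h^2$ for $j<J$, and $\eta_J\le2^{-J}I$. Lemmas 2 and 1 give

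$$S_k\le\lambda\frac Ih\Big[20\,\frac{w_k}h\sum_j\mu_j\rho_jO_j+40\,w_kh+2\cdot2^{-J}w_kG\Big]\le\lambda\frac Ih\big[20R_k+40\,w_kh\big].$$

The fee in this level is $L/4+2^{1-J}w_k$. Since $\sum_n|a_n^*|\le\lambda\kappa$, its second part contributes at most $2^{1-J}w_k\lambda\kappa\le\lambda Iw_k$, by (5).

Level $k-1$ is complete, so $w_kh=2w_{k-1}h\le4R_{k-1}$. Thus $S_k$ and the second part of the fee together are at most

$$\lambda\frac Ih\,(20R_k+164R_{k-1}).$$

Sum over the levels reached and use $1/h=2\ell$. ∎

*Proof of Theorem 1.* Before each sale in level $k$ we have $R<w_kh/2$, so Lemma 1 gives $|z|<h$. After the sale, $|z|\le2h$ by (9). The load of a resource is the sum of the last values of $z$ in at most $\ell$ levels. Its absolute value is therefore at most $2h\ell=1$, which proves (3).

Lemma 1 also shows that the revenue of every level is always nonnegative. Let $\mathrm{Rev}$ be the total revenue and $u_n\ge0$ the surplus of request $n$. Then $\mathrm{ALG}=\sum_nu_n+\mathrm{Rev}$.

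Suppose first that some resource is closed. Then

$$\mathrm{ALG}\ge\frac{w_{\ell-1}h}2=\frac{2^\ell L}{64\ell}\ge\frac{D\kappa U}{64\ell}.$$

By (4), $W(x)\le U\sum_rV_{Y_r}(\infty)\le\lambda D\kappa U\le64\lambda\ell\,\mathrm{ALG}$, which suffices.

Otherwise no schedule is ever discarded, so (6) holds. Apply Lemma 4 to every resource and use the lower bound in (4):

$$W(x)\le\sum_nu_n+\frac12W(x)+368\,\lambda\,\ell I\,\mathrm{Rev}.$$

Rearranging gives $W(x)\le736\,\lambda\,\ell I\cdot\mathrm{ALG}$. ∎

### B. The Lower Bound

**Theorem 2 [Repeated].** *Even with demands at most $\delta$, every randomized algorithm has ratio against $\mathrm{OPT}_\nu$ at least (a) $2^{-15}I\log_2(2D)$ for signed packing with $D\ge2$ and $L=U$, and (b) $2^{-15}I\log_2(T/(5\kappa))$ for a CES with $\kappa\le\tau$, $T\ge10\kappa$, $\theta=1$ and advance bookings of several cycles.*

We first split the envelope into scales.

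**Lemma 5.** *There are $c_0,\dots,c_J\ge0$ such that*

$$\sum_jc_j\min\{m,4^j\}\le\nu(m)\quad\text{for all }m,\qquad\frac I{12}\le\sum_j2^jc_j\le I.$$

*Proof of Lemma 5.* For $i\ge1$ put $\omega_i=2\nu(i)-\nu(i-1)-\nu(i+1)\ge0$. Only finitely many $\omega_i$ are nonzero, and $\nu(m)=\sum_i\omega_i\min\{m,i\}$.

Let $j(i)=\min\{J,\lfloor\log_4i\rfloor\}$ and $c_j=\sum_{i:\,j(i)=j}\omega_i$. The first claim holds because $4^{j(i)}\le i$.

For the second, put $s_i=\sum_{l=0}^J2^{-l}\min\{4^l,i\}$. The terms with $l\le j(i)$ sum to between $2^{j(i)}$ and $2\cdot2^{j(i)}$. Further terms exist only if $j(i)<J$. In that case $i<4^{j(i)+1}$, and they sum to at most $4\cdot2^{j(i)}$. Hence $2^{j(i)}\le s_i\le6\cdot2^{j(i)}$.

Finally, $\sum_i\omega_is_i=\sum_{l\le J}2^{-l}\nu(4^l)$. This lies in $[I/2,I]$, because the omitted tail is at most $2^{-J}\kappa\le I/2$ by (5). The second claim follows. ∎

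**Parameters.** Choose $m_0$ with $\nu(m_0)=\kappa$. Choose $\varepsilon>0$ no larger than $1/28$, $4\delta/7$, $\kappa/(8m_0)$, or any positive $c_j/32$. Put

$$\beta=2^{-J-2},\qquad M_j=\Big\lfloor\frac{c_j}{32\varepsilon}\Big\rfloor,\qquad B=\sum_j2^{J-j+1}M_j,\qquad H=\Big\lfloor\tfrac12\log_2(2D)\Big\rfloor.$$

Then $M_j\ge c_j/(64\varepsilon)$. Also $H\ge\max\{1,\frac14\log_2(2D)\}$ and $H2^H\le2^{2H-1}\le D$.

**The random request sequence.** We hold a knockout tournament with a fixed bracket among $2^H$ resources, called *players*. The rounds are $k=0,\dots,H-1$, and the matches are played one at a time. Each player has a hidden price, initially $1$. All other resources have hidden price $0$.

In a match of round $k$, the two hidden prices are $2^k(1+X,\,1-X)$. Here $X$ is a fresh symmetric random walk with steps $\pm2^{-J-1}$, started at $0$ and run until it reaches $\pm1/2$. It then makes a final jump, to $1$ with probability $(1+X)/2$ and to $-1$ otherwise. The winner advances with price $2^{k+1}$, and the loser's price is $0$.

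Each time the walk visits a position $X\in[-1/2,1/2]$, including the first and the last, a *batch* of $B$ pairs of requests arrives. Each request has a single schedule. On the two players, the requests of a pair demand

$$a^\pm(X)=\varepsilon\big(\pm e(X)+\beta\mathbf1\big),\qquad e(X)=(1-X,\,-1-X),\quad\mathbf1=(1,1).$$

Each of these vectors has $\ell_1$ norm $2\varepsilon$, and its entries have absolute values in $[\varepsilon/4,7\varepsilon/4]$.

A request repeats its two demands on $2^k-1$ further pairs of resources that are private to the match. Its value is $2^{k+1}\varepsilon$, which equals the $\ell_1$ norm of its whole demand vector. Thus $L=U=1$.

Round $k$ has $2^{H-1-k}$ matches. Round $0$ needs no private resources and every later round needs fewer than $2^H$, so at most $H2^H\le D$ resources are used.

**Lemma 6.** *On this sequence, every online algorithm has $\mathbb E[\mathrm{ALG}]\le2^{H+J+2}$.*

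*Proof of Lemma 6.* Fix the algorithm's random bits. Let $\mathcal F_n$ be generated by the steps and jumps made before request $n$. Let $q(n)$ be the hidden price vector at that moment, and let $q(\infty)$ be the final one. Every step and jump has mean zero and the prices are bounded, so $q(n)=\mathbb E[q(\infty)\mid\mathcal F_n]$.

The vector $(1+X,1-X)$ is orthogonal to $e(X)$. Hence request $n$, with demand $a_n$ and value $v_n$, satisfies $\langle q(n),a_n\rangle=\beta v_n$.

Let $x_n$ indicate that request $n$ exists and is granted. Then $x_na_n$ is $\mathcal F_n$-measurable. Since $\mathbb E[N]<\infty$, we may exchange sums and expectations:

$$\beta\,\mathbb E[\mathrm{ALG}]=\sum_n\mathbb E\,\langle q(n),x_na_n\rangle=\mathbb E\Big\langle q(\infty),\sum_nx_na_n\Big\rangle\le2^H.$$

The last step uses $\|q(\infty)\|_1=2^H$ and feasibility after request $N$. ∎

**Lemma 7.** *In each match, one can choose a set of requests, depending only on the walk of that match, such that:*

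1. *on every resource, its load path ends at $0$ and has modulus at most $\nu/2$;*
2. *it contains at most $\kappa/(4\varepsilon)$ requests;*
3. *its expected size is at least $2^JI/(768\varepsilon)$.*

*Proof of Lemma 7.* For $0\le j\le J$, cut the walk, before its final jump, into *$j$-moves*. A $j$-move starts at a point of the grid $2^{-j-1}\mathbb Z$ and ends when the walk first reaches a different point of that grid. The next one starts there.

The $j$-moves form a simple symmetric random walk, stopped at distance $2^j$. Let $\sigma_j$ be their number. Kolmogorov's maximal inequality gives $\Pr(\sigma_j\le i)\le i/4^j$, so

$$\mathbb E\min\{\sigma_j,4^j\}\ge\sum_{i=0}^{4^j-1}\Big(1-\frac i{4^j}\Big)\ge\frac{4^j}2.\tag{10}$$

For each of the first $\min\{\sigma_j,4^j\}$ $j$-moves, say from $X$ to $X'$, select the following requests.

- *Opening:* in the batch at the start of the move, $M_j$ copies of $a^+(X)$ if $X'<X$, or of $a^-(X)$ if $X'>X$.
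- *Closing:* in the batch at the end of the move, $M_j$ requests of the opposite type.
- *Filling:* next in that batch, $M_j(2^{J-j}-1)$ consecutive couples $a^+(X'),a^-(X')$.

Within a batch, treat the scales one after another. For each scale, close and fill the old move before opening the new one. At most $B$ requests are needed from a batch, so this order can be realized by taking at most one request from each pair.

We have $e(X)-e(X')=(X'-X)\mathbf1$. So one opening and one closing request add up to

$$\varepsilon\,(2\beta-2^{-j-1})\mathbf1=-2\beta\varepsilon\,(2^{J-j}-1)\mathbf1.$$

Each filling couple adds $2\beta\varepsilon\mathbf1$. The $2^{J-j+1}M_j$ requests of a move therefore have total demand zero.

By Lemma 5 and (5), the number of selected requests is at most

$$2^{J+1}\sum_j2^jM_j\le\frac{2^{J+1}I}{32\varepsilon}\le\frac\kappa{4\varepsilon}.$$

By (10) and Lemma 5, its expectation is at least $2^J\sum_j2^jM_j\ge2^JI/(768\varepsilon)$. This proves claims 2 and 3.

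For claim 1, fix a resource and split its load path into parts. The *fast part* collects the terms $\pm\varepsilon e(X')$ of all filling requests. The *slow part of scale $j$* collects everything else selected at scale $j$.

During one move, the slow part of scale $j$ starts and ends at $0$. Its total variation in that move is at most

$$2\cdot\tfrac74\varepsilon M_j+2\beta\varepsilon\,2^{J-j}M_j\le4\varepsilon M_j.$$

It therefore stays within $2\varepsilon M_j$ of zero, and its modulus is at most $4\varepsilon M_j\min\{m,4^j\}$. By Lemma 5, the slow parts together have modulus at most $\nu(m)/8$.

The fast part has increments of size at most $3\varepsilon/2$ and returns to $0$ after each couple. By claim 2, its modulus is at most $\min\{3\varepsilon m,\,3\kappa/8\}$. Concavity gives $\nu(m)\ge\kappa\min\{m/m_0,1\}$, so this is at most $3\nu(m)/8$ by the choice of $\varepsilon$. Adding the two bounds proves claim 1. ∎

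*Proof of Theorem 2(a).* Call a match *used* if it is the final, or if its winner loses the next match. A player can take part in only two used matches: the last one it wins and the one it loses. Let $x$ grant the requests from Lemma 7 in every used match. By claim 1, $x$ obeys $\nu$ and ends with zero load.

Each match is used with probability at least $1/2$, independently of its own walk. Claim 3 gives

$$\mathbb E[\mathrm{OPT}_\nu]\ge\sum_{k=0}^{H-1}2^{H-1-k}\cdot\frac12\cdot\frac{2^JI}{768\varepsilon}\cdot2^{k+1}\varepsilon=\frac{HI}{6144}\,2^{H+J+2}.$$

An $\alpha$-competitive algorithm satisfies $\mathbb E[\mathrm{OPT}_\nu]\le\alpha\,\mathbb E[\mathrm{ALG}]$ on this random sequence. Lemma 6 now yields

$$\alpha\ge\frac{HI}{6144}\ge2^{-15}I\log_2(2D).\qquad∎$$

*Proof of Theorem 2(b).* Take the sequence above with $D'=\lfloor T/(5\kappa)\rfloor\ge2$ resources. Put $g=\lceil\kappa\rceil$. Give each resource its own block of $2g+1\le5\kappa$ consecutive slots, consisting of a central slot and $g$ side slots on either side.

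Turn each request into a CES request with the same value and one schedule for each offset $o=1,\dots,g$. In that schedule, a nonzero demand $a$ for a resource becomes one cycle in its block:

- if $a>0$, charge $a\hat P$ in the central slot and discharge it $o$ slots later;
- if $a<0$, charge $|a|\hat P$ in the slot $o$ before the center and discharge it in the central slot.

The cycle reserves energy $|a|\hat P$ from its charging slot through its discharging slot. These schedules satisfy (1). Their values are proportional to their throughputs, so $\theta=1$. Their normalized demands are at most $7\varepsilon/4\le\delta$. All requests are submitted before slot $1$.

The normalized power loads of the central slots are exactly the loads of the original instance, whichever offsets are granted. Hence Lemma 6 still holds.

For the benchmark, grant the same requests as in part (a), and cycle through the offsets within each match. The central power paths obey $\nu$ and end at zero. It remains to check the other resources of the CES.

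By claim 2 of Lemma 7, one match reserves at most $(7\varepsilon/4)\cdot\kappa/(4\varepsilon)\cdot\hat P=7\kappa\hat P/16$ of energy in any slot. It puts normalized power of absolute value at most

$$\frac{7\varepsilon}4\Big(\frac\kappa{4\varepsilon g}+1\Big)\le\frac12$$

on any side slot. Each block meets at most two used matches, and $\kappa\hat P\le\hat E$. So the energy limits and the power limits of the side slots hold.

The corresponding paths are monotone, because a side slot sees only charging or only discharging. They are bounded by $1$, so they also obey $\nu$. The bound of part (a) therefore applies with $D'$ in place of $D$, and $2D'\ge T/(5\kappa)$. ∎
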